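\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{lemmaa}{Lemma A}
\newtheorem*{lemmab}{Lemma B}
\newtheorem*{lemmac}{Lemma C}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mI}{\mathcal I}
\newcommand{\mJ}{\mathcal J}
\newcommand{\mE}{\mathcal E}
\newcommand{\mP}{\mathcal P}
\newcommand{\mR}{\mathcal R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Flow level convergence for multi-class queueing networks beyond irreducibility}
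\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a multi-class network of exponential queues through which documents are sent one packet at a time. Walton proved that it converges to a bandwidth sharing model, provided the associated closed networks are irreducible. We replace irreducibility by a necessary and sufficient condition on throughputs. We then show that a family of service disciplines meets this condition for every choice of routes exactly when, at every queue length, each end of each queue can be served or joined. This covers all first-in-first-out networks. Under the condition, the error is of optimal order $c^{-1/2}$ in probability, plus the error in the document sizes, where $c$ is the speed of the queues. For stable networks started empty, with sizes converging in mean, this estimate is uniform in time.
\end{abstract}

\section{Introduction}
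We determine when a communication model that moves discrete packets is approximated by a model that transfers documents elastically, and how accurate the approximation is. Walton proved this separation of timescales for processor sharing queues and geometric document sizes \cite{Wa09}, and then for general sizes and disciplines \cite[Theorem 5.1]{Wa12}. To our knowledge the latter is the most general result for this model. It gives weak convergence on bounded time intervals, without a rate. It assumes that each associated closed network is irreducible and that the limit has no simultaneous events. The first assumption excludes networks of single-server first-in-first-out (FIFO) queues, because packets on a common route cannot overtake one another.

The prelimit model is a product form network in the sense of Baskett et al.\ \cite{BCMP75} and Kelly \cite{Ke79}. Documents arrive as Poisson processes, and each keeps one packet in the network until it has been sent in full.

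The limit model, called the spinning or store-and-forward network, is one of the bandwidth sharing models of Massouli\'e and Roberts \cite{MaRo00}. Bonald and Prouti\`ere \cite{BoPr04} studied its insensitivity, which for arbitrary size distributions of finite mean follows from Zachary \cite{Za07}.

The main part of our proof describes the communicating classes of a closed network with arbitrary routes. Comte \cite{Co18} used overtaking and circular shifts to prove irreducibility for a closed network of two queues, and Comte and Dorsman \cite{CoDo21} found communicating classes of closed pass-and-swap queues. Our use of permutation groups is in the spirit of Wilson's analysis of sliding puzzles \cite{Wi74}. The averaging step uses Poisson's equation, which is a standard tool; see \cite{KKP14}. The recent averaging principle of Kagan, Strickler and Villemonais \cite{KSV25} assumes ergodic fast dynamics, and so does not address the question of reducibility.

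\subsection{An informal description of the results}
We multiply service rates and document sizes by $c$. Between document arrivals and departures, packets circulate as in a closed network. If that network is reducible, the throughput of a packet may depend on how the packets happen to be arranged. We call the network \emph{equitable} if it never does.

Theorem \ref{main} shows that equitability is exactly the condition for convergence to the spinning network from all initial states. It also bounds the error in the residual sizes and departure times by a term of order $c^{-1/2}$, plus the error in the sizes themselves. This order cannot be improved in any network. The bound allows simultaneous departures, which need to be excluded only for convergence in the Skorohod topology.

Theorem \ref{classify} makes the condition checkable. Call a queue \emph{two-ended} if, at every queue length, each of its two end positions can be served or joined. Every network of two-ended queues is equitable, whatever its routes and service rates. Any other discipline fails to be equitable already as a single queue.

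Theorem \ref{uniform} shows that errors do not accumulate. For a stable equitable network started empty, with sizes converging in mean, the same order of error holds on $[t,t+T]$ uniformly in $t$. We do not identify the limit of networks that are not equitable.

\subsection{Organisation}
Section \ref{notation} fixes notation and Section \ref{networks} defines the queueing networks. Section \ref{throughput} classifies the disciplines. Section \ref{bandwidth} defines the limit model and Section \ref{convergence} proves the convergence theorem. Section \ref{long} treats uniformity in time and insensitivity.

\section{Notation and network structure}\label{notation}
Let $\mJ$ be a finite set of \emph{queues} and $\mI$ a finite set of \emph{routes}. Route $i$ is a non-empty sequence of queues $(j^i_1,\dots,j^i_{k_i})$, in which queue $j$ occurs $\zeta_{ji}$ times. Queues may be repeated, and different routes may use the same set of queues. Put $k^*=\max_i k_i$.

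A vector $n\in\bZ_+^{\mI}$ counts the documents on each route. We write $e_i$ for a unit vector, $|n|=\sum_i n_i$ and $\rho^n=\prod_i\rho_i^{n_i}$. Let $S(n)$ be the set of arrays $(m_{ji})$ of non-negative integers with $\sum_j m_{ji}=n_i$ for each $i$, and write $m_j=\sum_i m_{ji}$.

\section{Multi-class queueing networks}\label{networks}
The models in this section are those of \cite{Ke79,Wa12}. We add the two definitions on which our results rest.

\subsection{Multi-class queue}
When queue $j$ holds $m\ge1$ packets, they occupy positions $1,\dots,m$. The packet in position $p$ completes service at rate $\phi_j(m)\gamma_j(p,m)$. A packet that finds $m-1$ others takes position $l$ with probability $\delta_j(l,m)$. In both events the other packets keep their relative order. Here $\phi_j(m)>0$, and $\gamma_j(\cdot,m)$ and $\delta_j(\cdot,m)$ are probability vectors. Their supports $\Gamma_j(m)$ and $\Delta_j(m)$ are the \emph{service positions} and the \emph{arrival positions}.

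\begin{definition}
Queue $j$ is \emph{two-ended} if $\{1,m\}\subset\Gamma_j(m)\cup\Delta_j(m)$ for all $m\ge1$.
\end{definition}

FIFO with any number of servers, processor sharing, infinite-server queues and service in random order are two-ended. Single-server last-come-first-served is not.

\subsection{Multi-class queueing networks with spinning}
Route $i$ documents arrive as independent Poisson processes of rates $\nu_i>0$, and we put $\nu=\sum_i\nu_i$. Their numbers of packets are independent copies of an $\bN$-valued random variable $X_i$. A document sends one packet along its route, sends the next when that one finishes, and departs when its last packet finishes. Equivalently, a single packet makes $X_i$ \emph{laps} of the route.

The \emph{explicit state} $Q$ lists the route, stage and remaining number of laps of the packet in each position of each queue. It is a Markov chain. The \emph{flow level state} $Y$ lists the residual sizes on each route in increasing order, and $N$ counts the documents on each route. The distance between two flow level states is the largest difference between corresponding entries if their counts agree, and is infinite otherwise.

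With $0^0=1$, define
\[
B_n=\sum_{m\in S(n)}\prod_{j\in\mJ}\bigg(\frac{m_j!}{\prod_{l=1}^{m_j}\phi_j(l)}\prod_{i\in\mI}\frac{\zeta_{ji}^{m_{ji}}}{m_{ji}!}\bigg),
\qquad B(\rho)=\sum_nB_n\rho^n .
\]
The following known result is needed only in Section \ref{long}; see \cite[Theorem 3.1]{Ke79} and \cite[Section 3.2.1]{Wa12}.

\begin{proposition}\label{product}
Let $\rho_i=\nu_i\bE X_i$ and suppose $B(\rho)<\infty$. Then $Q$ is ergodic. In equilibrium $\bP(N=n)=B_n\rho^n/B(\rho)$. Given $N$, the residual sizes are obtained by ordering independent variables, those on route $i$ taking the value $y\in\bN$ with probability $\bP(X_i\ge y)/\bE X_i$.
\end{proposition}

\subsection{Closed multi-class queueing network}
Fix a finite set $A$ of named packets, $n_i$ of them on route $i$, and let them make laps forever. A state $q$ specifies the stage of each packet and the order in each queue. A \emph{move} serves a packet from a service position and puts it in an arrival position of its next queue. The measure
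\[
\pi(q)=\prod_{j\in\mJ}\prod_{l=1}^{m_j}\frac1{\phi_j(l)}
\]
is invariant \cite[Section 3.4]{Ke79}. Indeed, the flow into $q$ through arrivals at position $l$ of queue $j$ is $\pi(q)\phi_j(m_j)\delta_j(l,m_j)$, and these terms sum to the flow out of $q$. Since $\pi$ is positive, every communicating class is closed.

Let $r_d(q)$ be the rate at which packet $d$ completes a lap in state $q$. The \emph{throughput} of $d$ is its long run number of laps per unit time. It is the mean of $r_d$ under $\pi$, normalised on the class of the initial state.

Counting states shows that $\pi$ has total mass $Z(A)=B_n\prod_i n_i!$. Deleting $d$ and summing $\gamma_j$ over its position gives $\sum_q\pi(q)r_d(q)=Z(A\setminus\{d\})$. If $d$ is on route $i$, its throughput averaged over classes is therefore
\begin{equation}\label{lambda}
\lambda_d(A):=\frac{1}{n_i}\frac{B_{n-e_i}}{B_n}>0 .
\end{equation}
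We put $\lambda_d(A)=0$ for $d\notin A$.

\begin{definition}
The network is \emph{equitable} if, for every $A$, the throughput of each packet $d\in A$ does not depend on the initial state. That throughput is then $\lambda_d(A)$.
\end{definition}

\begin{remark}
Irreducibility implies equitability. We read the irreducibility assumption of \cite{Wa12} with named packets, as it is used in Corollary 3.5 there. Without names it would not suffice: a preemptive last-come-first-served queue $j$ with the single route $(j)$ has one unnamed state for each $n$, but serves only one packet. In a network of single-server FIFO queues, the cyclic order of the packets on a route never changes. So the assumption fails as soon as some $n_i\ge3$.
\end{remark}

\section{Throughput of closed queueing networks}\label{throughput}
We now identify the disciplines that are equitable for every choice of routes.

\begin{theorem}\label{classify}
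If every queue is two-ended, then the network is equitable. If queue $j$ is not two-ended and $(j)$ is a route, then the network is not equitable.
\end{theorem}

The proof passes to a coarser state description. The \emph{itinerary} of a packet at stage $k$ of route $i$ is the periodic sequence $x=(x_t:t\in\bZ)$ with $x_t=j^i_{k+t}$, indices being taken modulo $k_i$. A service replaces $x$ by its shift $\sigma x=(x_{t+1})$. Two packets are \emph{alike} if their itineraries are shifts of each other. A packet is \emph{confined} to a set of queues if its itinerary stays in that set.

We \emph{mark} at most one packet. The \emph{reduced state} records the itinerary in each position and the location of the mark. It is again a Markov chain with a positive invariant measure.

\begin{proposition}\label{irreducible}
If every queue is two-ended, then the reduced chain is irreducible.
\end{proposition}

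\begin{proof}[Proof of Theorem \ref{classify}]
Mark packet $d$, on route $i$. Its instantaneous service rate is a function of the reduced state. By Proposition \ref{irreducible}, its long run service rate does not depend on the initial state. Its throughput is that rate divided by $k_i$.

Conversely, suppose that $1$ or $m$ is missing from $\Gamma_j(m)\cup\Delta_j(m)$. Put $m$ packets on route $(j)$ and none elsewhere. The packet at that end never moves, so its throughput is zero and differs from \eqref{lambda}.
\end{proof}

For the rest of this section all queues are two-ended and states are reduced. Two states are \emph{equivalent}, written $\sim$, if they are joined by a sequence of moves and reversed moves. As all classes are closed, it suffices to prove that all states are equivalent.

\subsection{Moving packets}
At a queue of length $m$, the \emph{feedback move} $(p,l)$ takes the packet in service position $p$ and reinserts it in arrival position $l$. It rotates the interval of positions between $p$ and $l$, endpoints included.

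\begin{lemma}\label{rotate}
These intervals cover $\{1,\dots,m\}$. Hence any packet can be brought to a service position by feedback moves of other packets, and to an arrival position by reversed feedback moves of other packets.
\end{lemma}
\begin{proof}
If one end is a service position and the other an arrival position, one interval suffices. Otherwise both ends are of the same kind, and any position $r$ of the other kind gives the intervals $[1,r]$ and $[r,m]$. Now rotate an interval containing the packet.
\end{proof}

\begin{lemma}\label{clear}
Let $V\subset\mJ$. From any state, by serving only queues in $V$, we can reach a state in which every packet in $V$ is confined to $V$. Packets leaving $V$ may be put in any arrival positions.
\end{lemma}
We call this \emph{clearing} $V$.
\begin{proof}
The last sentence holds because queues outside $V$ are not served. For the first we use induction on $|V|$, the empty set being trivial. Nothing enters $V$, so it is enough to make some packet leave whenever $V$ holds an unconfined packet $a$.

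Suppose this cannot be done. Let $v$ be the queue holding $a$, and clear $V\setminus\{v\}$. A packet now served at $v$ either rejoins $v$, or becomes the only packet in $V\setminus\{v\}$ not confined there. In the second case, clearing again returns it to $v$ in an arrival position of our choice. So every feedback move at $v$ can be performed, and by Lemma \ref{rotate} we can serve $a$. Repeating this takes $a$ along its itinerary and out of $V$, a contradiction.
\end{proof}

\begin{lemma}\label{merge}
Suppose packets $a$ and $b$ are at different queues and both go next to $v$. Assume that either
\begin{itemize}
\item[(i)] neither is at $v$, and both are in service positions; or
\item[(ii)] $a$ is at $v$, $b$ is in a service position, and the other packets at $v$ are confined to $v$ and indistinguishable from one another.
\end{itemize}
Then the state is equivalent to two states in which $a$ and $b$ have each advanced one step, and which differ only by exchanging their positions. The queues other than $v$ change only by the loss of $a$ or $b$. In case (i), any arrival positions may be used.
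\end{lemma}
\begin{proof}
In case (i), serve the two packets in either order, using the same sequence of arrival positions.

In case (ii), let $v$ hold $k$ packets. Write $[r]$ for the state with $a$ in position $r$ before its step, and $[r]'$ for the state with $a$ in position $r$ after it, $b$ being unmoved. By Lemma \ref{rotate}, each $[r]$ leads to $[l]'$ for every $l\in\Delta_v(k)$, and each $[r]'$ is equivalent to one such $[l]'$. So these $2k$ states are equivalent.

As $v$ is two-ended, there are $p\in\Gamma_v(k+1)$ and $l\in\Delta_v(k+1)$ with $p\ne l$. From a suitable $[r]$, moving $b$ to position $l$ leaves $a$ in position $p$. Now move $a$ to position $l$, which leaves $b$ in some position $p'\ne l$. On the other hand, from a suitable $[r]'$, moving $b$ to position $l$ leaves $a$ in position $p'$. These are the two states required.
\end{proof}

\subsection{Irreducibility of the reduced chain}
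\begin{proof}[Proof of Proposition \ref{irreducible}]
We use induction on the number of packets, the empty network being trivial. For each number we treat the unmarked chain first. The proof has four parts. We first reduce the problem to words at one queue, and then find an exchange of two letters. The last two parts treat the cases in which that queue can, and cannot, be accessed away from its ends.

\medskip\noindent\textbf{Reduction to words:}
Choose a queue $h$ visited by the marked packet or, if there is no mark, by any packet. Write $\Gamma=\Gamma_h$ and $\Delta=\Delta_h$. Call the packets whose itineraries visit $h$ \emph{hub packets}, and let there be $m$ of them. A hub packet is \emph{mobile} if it is not confined to $h$.

Clearing $\mJ\setminus\{h\}$ brings all hub packets to $h$. The others then form an unmarked closed network with fewer packets, and by induction we can rearrange them at will. So the class of such a state depends only on the \emph{word} at $h$, whose \emph{letters} are itineraries with $x_0=h$, one of them possibly marked. We must show that all words are equivalent.

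For a letter $x$, let $t\ge1$ be least with $x_t=h$. Put $\theta x=\sigma^tx$, and let $\ex(x)=(x_1,\dots,x_{t-1})$ be the \emph{excursion} of $x$, which may be empty. The excursions of the iterates $\theta^sx$ determine the itinerary $x$.

The wreath product $W_k=\bZ\wr S_k$ acts on words of length $k$ by permuting the letters and applying a power of $\theta$ to each. The \emph{degree} of an element is the sum of these powers, and its \emph{sign} is the sign of its permutation. The group $W_m$ is transitive on our words. For $p\in\Gamma(k)$ and $l\in\Delta(k)$, let $g_{p,l}\in W_k$ remove the letter in position $p$, apply $\theta$ to it, and reinsert it in position $l$. Let $G_k$ be the group generated by these elements. Serving one packet at $h$ and clearing $\mJ\setminus\{h\}$ shows that
\begin{equation}\label{top}
gw\sim w\qquad\text{for all }g\in G_m\text{ and all words }w.
\end{equation}
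This settles $m=1$, so let $m\ge2$.

\medskip\noindent\textbf{Exchanging two letters:}
Suppose hub packets $a$ and $b$ can be given letters $x$ and $y$ with $\ex(x)\ne\ex(y)$. Let $s\ge0$ be least with $(\theta x)_{-s-1}\ne(\theta y)_{-s-1}$, and put $v=(\theta x)_{-s}$. Neither $\theta x$ nor $\theta y$ visits $h$ at times $-s,\dots,-1$, since the excursions would then be equal.

Give $a$ and $b$ the itineraries $\sigma^{-s-1}\theta x$ and $\sigma^{-s-1}\theta y$. They are at different queues, both go next to $v$, and from there they follow the same path to $h$. Suppose the state is arranged so that Lemma \ref{merge} applies, possibly with $a$ and $b$ interchanged. From the two resulting states we can clear $\mJ\setminus\{h\}$ with the same sequence of queues and positions. This gives two equivalent words that differ by exchanging the letters $\theta x$ and $\theta y$. We call this the \emph{merging construction}.

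\begin{lemmaa}
Let $\mP$ be a set of at least two unmarked hub packets that contains every unmarked packet confined to $h$. There are a word $w$, and a transposition $\tau$ of the positions of two packets of $\mP$, such that $w\sim\tau w$.
\end{lemmaa}
\begin{proof}
If two packets of $\mP$ are alike, give them the same letter. Otherwise at most one packet of $\mP$ is confined to $h$. Choose $a,b\in\mP$, including that packet if it exists. They are not alike, so they can be given letters with different excursions.

In the merging construction, place away from $v$ every other packet that is not confined to $v$. Put each of $a,b$ that is not at $v$ in a service position. If $v\ne h$, the remaining packets at $v$ are unmarked and so indistinguishable. If $v=h$, there is at most one of them, namely the marked packet. Thus Lemma \ref{merge} applies.
\end{proof}

\noindent\textbf{Access away from the ends:}
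Call a length $k$ \emph{rich} if $\Gamma(k)\cup\Delta(k)$ contains a position $r$ with $1<r<k$.

\begin{lemmab}
If $k$ is rich and $\tau\in W_k$ has degree $0$ and sign $-1$, then $W_k=G_k\cup G_k\tau$.
\end{lemmab}
\begin{proof}
For any two positions in $\Gamma(k)\cup\Delta(k)$, a product of at most two generators or their inverses moves a letter from one to the other, keeping the order of the rest. So $G_k$ has elements whose permutations are the cycles $(r\ \ r{-}1\,\cdots\,1)$, $(r\ \ r{+}1\,\cdots\,k)$ and $(1\ 2\,\cdots\,k)$. The supports of the first two meet only in $r$, so their commutator is a $3$-cycle on $\{r-1,r,r+1\}$. Conjugating by the third gives all $3$-cycles of consecutive positions, and these generate the alternating group. Commutators have degree $0$. Hence every even permutation is realised by an element of $G_k$ of degree $0$.

Take a generator $g_{p,l}$ with $r\in\{p,l\}$. Its $(|p-l|+1)$-th power applies $\theta$ once to each letter in a proper non-empty interval. Thus $G_k\cap\bZ^k$ contains a non-constant vector of zeros and ones. Subtracting its image under a $3$-cycle that meets both the interval and its complement gives a difference of two distinct unit vectors. The images of this difference under even permutations generate all integer vectors of sum zero.

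So $G_k$ contains the kernel of the homomorphism $(\text{degree},\text{sign}):W_k\to\bZ\times\{\pm1\}$. It also contains an element of degree $1$, and the lemma follows.
\end{proof}

Suppose $m$ is rich, so that $m\ge3$. Apply Lemma A to the set of all unmarked hub packets. By Lemma B, every word is $gw$ or $g\tau w$ for some $g\in G_m$. By \eqref{top}, every word is equivalent to $w$.

\medskip\noindent\textbf{Access at the ends only:}
Now suppose $m$ is not rich. Reversing the numbering of positions at $h$ if necessary, we may assume $1\in\Gamma(m)$ and $m\in\Delta(m)$. Let $\omega=g_{1,m}$. Then $z=\omega^m$ applies $\theta$ to every letter, and is central in $W_m$. If no packet is mobile, the letters are identical apart from the mark, and powers of $\omega$ connect all words. So assume that some packet is mobile.

Let $W_{m-1}$ act on the last $m-1$ letters, and let $g=g_{p,l}$ denote a generator of $G_{m-1}$. Write $\pair xy$ for a word whose first letter is $x$ and in which $g$ removes the letter $y$. Write $\pair yx$ for the same word with these two letters exchanged. Call $x$ and $y$ \emph{twins} if they have the same itinerary and one of them is marked.

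\begin{lemmac}
Let $x$ be mobile. If $x$ and $y$ are not twins, then
\begin{equation}\label{pass}
\pair xy\sim g\pair xy .
\end{equation}
For mobile twins, either \eqref{pass} holds for all words and generators, or
\begin{equation}\label{swap}
\pair xy\sim g\pair yx
\end{equation}
holds for all words and generators.
\end{lemmac}
\begin{proof}
As $z$ is central and $zw\sim w$, we may apply any power of $z$ to the word before checking \eqref{pass} or \eqref{swap}.

Suppose $\ex(x)$ is non-empty. Serve $x$, then serve $y$, then clear $\mJ\setminus\{h\}$. Put the first packet to return in position $l$ and the second in position $m$. If $y$ returns first, the result is $\omega g\pair xy$ and \eqref{pass} holds. Otherwise it is $\omega g\pair yx$ and \eqref{swap} holds.

We claim that \eqref{pass} holds if also $\ex(y)\ne\ex(x)$. If $\ex(y)$ is empty, then $y$ returns first. If not, use the merging construction while the other $m-2$ hub packets stay at $h$ with their given letters and order. When $v=h$, neither packet starts at $h$, since both excursions are non-empty, and case (i) of Lemma \ref{merge} is available. When $v\ne h$, arrange the non-hub packets as in Lemma A, and if one of the two packets starts at $h$, put it in position $p$. With arrival positions $l$ and $m$ at $h$, the construction gives $\omega g\pair xy\sim\omega g\pair yx$. So \eqref{swap} implies \eqref{pass}, and the claim is proved.

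It remains to treat the case in which $\ex(\theta^ty)=\ex(\theta^tx)$ whenever the latter is non-empty. As $x$ is mobile, we may assume that $x$ and $y$ have the same non-empty excursion. If $y$ can return first, we have \eqref{pass}. If not, we have \eqref{swap}, and the same moves with the two packets exchanged give $\pair yx\sim g\pair xy$. For equal letters this is \eqref{pass}. If the itineraries differ, then for some $t$ the excursion of $\theta^tx$ is empty and that of $\theta^ty$ is not. The claim then applies to $\pair yx$, and
\[
\pair xy\sim g\pair yx\sim\pair yx\sim g\pair xy .
\]

For twins, ask whether the second packet served can return first, for some non-empty excursion of the marked packet and some arrangement of the non-hub packets. The answer does not depend on the other letters, on $g$, or on which twin is marked. If it is yes, \eqref{pass} always holds. If it is no, \eqref{swap} always holds.
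\end{proof}

Call a mobile packet \emph{good} if $gw\sim w$ for every $g\in G_{m-1}$ and every word $w$ that begins with that packet. By Lemma C, a mobile packet can fail to be good only if it is alike to the marked packet, and then \eqref{swap} holds for all twins. There are three cases.

\smallskip\emph{Case 1: $m-1$ is rich and some packet $a$ is good.}
Here $m\ge4$. Apply Lemma A to the unmarked hub packets other than $a$. Choose $s$ so that $w'=\omega^sw$ begins with $a$. Then $\tau'=\omega^s\tau\omega^{-s}$ lies in $W_{m-1}$, has degree $0$ and sign $-1$, and satisfies $w'\sim\tau'w'$. By Lemma B, all words with the same first letter as $w'$ are equivalent. A power of $\omega$ takes any word to one of these.

\smallskip
Before the other cases, suppose that $m-1$ is not rich. Then $G_{m-1}$ contains $g_{1,m-1}$ or $g_{m-1,1}$, whose $(m-1)$-th power applies $\theta$ to every letter but the first. Combine its inverse with $z$, and conjugate by powers of $\omega$. This shows that
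\begin{equation}\label{single}
\text{applying $\theta$ to the letter of one good packet preserves the class of a word.}
\end{equation}
The same is trivially true of a packet confined to $h$.

\smallskip\emph{Case 2: $m-1$ is not rich and every mobile packet is good.}
By \eqref{single} we may ignore powers of $\theta$. If $x$ is mobile and $u$ is the rest of the word, then $(x,y,u)\sim(x,u,y)\sim(y,x,u)$. Conjugating by powers of $\omega$, we can exchange any adjacent letters of which at least one is mobile. So only the order of the confined letters matters. These are identical apart from the mark, which $\omega$ can bring to the front. Hence all words are equivalent.

\smallskip\emph{Case 3: neither case applies.}
Then some mobile packet is not good. So there is a mark, the unmarked chain has already been treated, and \eqref{swap} holds for all twins. Let $\mR$ be the set of packets alike to the marked one. We can apply $\theta$ separately to each letter outside $\mR$. If $m-1$ is not rich, this is \eqref{single}. If it is rich, no packet is good, so all these letters are confined to $h$.

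Fix an unmarked word $w$ whose first letter $x$ belongs to $\mR$. Moves and reversed moves of the unmarked chain lift to the marked chain. So every state is equivalent to a marking of $w$, and it suffices to connect these markings.

Take any other position holding a letter of $\mR$. By Lemma \ref{rotate}, some generator $g$ of $G_{m-1}$ rotates an interval $I$ containing it. Let $\kappa$ be the period of $x$ under $\theta$, and apply $g$ exactly $\kappa|I|$ times. Every letter returns to its position. Each letter of $\mR$ in $I$ regains its itinerary, and is removed exactly once while its itinerary equals that of $x$.

Follow this sequence with marked words, using \eqref{swap} at those steps and \eqref{pass} at the others. For equal unmarked letters the two relations agree. Finally, restore the itineraries of the letters outside $\mR$. We are back at $w$, and the position of the mark has been acted on by a product of transpositions $(1\ r)$, one for each position $r\in I$ holding a letter of $\mR$. Such a product is a single cycle through $1$ and all these positions. Repeating the procedure therefore connects the marking at position $1$ to the marking at the chosen position. This completes the induction.
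\end{proof}

\section{Bandwidth sharing networks}\label{bandwidth}
The \emph{spinning network} gives route $i$ the bandwidth $\Lambda_i^{SN}(n)=B_{n-e_i}/B_n$, shared equally among its documents. Route $i$ documents arrive as a Poisson process of rate $\nu_i$. Their sizes are independent copies of a random variable $X_i^{(\infty)}$ with values in $(0,\infty)$.

We follow documents individually. Document $d$ has arrival time $a_d$, size $x_d$ and departure time $D_d$. The finitely many documents present initially have $a_d=0$, and $x_d$ is their residual size. Let $A(t)=\{d:a_d\le t<D_d\}$. The residual size of $d\in A(t)$ is
\[
R_d(t)=x_d-\int_0^t\lambda_d(A(s))\,ds,
\]
and $D_d$ is the time at which this reaches zero. Put $R_d(t)=0$ for $d\notin A(t)$. We write $Y^{(\infty)}$ and $N^{(\infty)}$ for the flow level state and the document counts.

\section{Convergence of open queueing networks to spinning networks}\label{convergence}
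\subsection{Limit and prelimit parameters}
For $c\in\bN$, the $c$-th queueing network has service rates $c\phi_j$ and document sizes $X_i^{(c)}$. All other parameters are fixed.

\begin{assumption}\label{scaling}
As $c\to\infty$, $X_i^{(c)}/c\Rightarrow X_i^{(\infty)}$ for each $i$, and $Y^{(c)}(0)/c\Rightarrow Y^{(\infty)}(0)$.
\end{assumption}

The initial positions and stages of the packets are arbitrary. We drive all the networks with the same arrivals, and give document $d$ the size $x_d^{(c)}$ in the $c$-th network. The \emph{input} consists of the initial states, arrival times, routes and sizes. Given the input, each queueing network runs with its own service randomness.

Under Assumption \ref{scaling}, we use the Skorohod Representation Theorem \cite{Bi99}, as in \cite{Wa12}. It lets us arrange that, almost surely, the initial counts agree for large $c$ and $x_d^{(c)}/c\to x_d$ for every $d$.

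Let $D_d^{(c)}$ and $A^{(c)}(t)$ be the departure times and the set of documents present in the $c$-th network. Let $R_d^{(c)}(t)$ be the residual size divided by $c$, or zero if $d$ is absent. We measure the error on $[s,t]$ by
\[
\mE^{(c)}[s,t]=\sum_d\ \sup_{s\le u\le t}\big|R_d^{(c)}(u)-R_d(u)\big|+\int_s^t\big|A^{(c)}(u)\,\triangle\,A(u)\big|\,du ,
\]
taken to be infinite if the initial counts differ. The integral is the total error in the departure times, once these are truncated to $[s,t]$. Finally, let $K_T$ be the number of documents with $a_d\le T$, and put
\[
\varepsilon_T^{(c)}=\max_{d:\,a_d\le T}\Big|\frac{x_d^{(c)}}c-x_d\Big|,\qquad
V_T^{(c)}=\sum_{d:\,a_d\le T}\frac{x_d^{(c)}}c .
\]

\subsection{Theorem and proof}
\begin{theorem}\label{main}
Suppose the network is equitable, as it is whenever all its queues are two-ended.
\begin{itemize}
\item[(a)] There are constants $C_K$, depending only on $K$ and the network, such that for all $c$ and $T$, and every input with equal initial counts,
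\begin{equation}\label{rate}
\bE\big[\mE^{(c)}[0,T]\ \big|\ \mathrm{input}\big]\le C_{K_T}\Big(\varepsilon_T^{(c)}+\sqrt{V_T^{(c)}/c}\Big).
\end{equation}
In particular, under Assumption \ref{scaling}, $\mE^{(c)}[0,T]\to0$ in probability.
\item[(b)] Suppose Assumption \ref{scaling} holds and, almost surely, the spinning network has no simultaneous arrival or departure events in $(0,T]$ and no event at $T$. Then $Y^{(c)}/c\Rightarrow Y^{(\infty)}$ in the Skorohod topology on $[0,T]$.
\end{itemize}
Conversely, suppose the network is not equitable, and let the scaled sizes converge to any non-atomic distributions. Then there are initial states and $T>0$ for which the hypotheses of (b) hold and its conclusion fails.
\end{theorem}

\begin{proof}
We first show that lap counts follow the rates $\lambda_d$. We then compare departure times pathwise, deduce Skorohod convergence, and prove the converse.

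\medskip\noindent\textbf{Averaging:}
Fix the input and delete all arrivals after $T$, which changes nothing on $[0,T]$. Put $K=K_T$, which we may assume is positive, and let $P=cV_T^{(c)}\ge1$ be the total number of packets. Below, $C$ depends only on $K$ and the network.

Let $L_A$ be the generator of the closed network with packets $A$ and rates $\phi_j$. For $d\in A$, equitability says that $\lambda_d(A)-r_d$ has mean zero on each communicating class. The classes are finite and closed, so we can solve
\begin{equation}\label{poisson}
L_Af_{A,d}=\lambda_d(A)-r_d
\end{equation}
on each class separately. Put $f_{A,d}=0$ for $d\notin A$. Let $F$ bound these functions over all choices of at most $K$ packets and their routes.

Regard every service completion in the $c$-th network as a move $q\to q'$ of the current closed network $A$. If it completes a document, the packet is deleted immediately afterwards. To this completion attach the number
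\[
\xi_d=\mathbf 1\{\text{it completes a lap of }d\}+f_{A,d}(q')-f_{A,d}(q).
\]
Let $S_d^{(c)}(t)=\int_0^t\lambda_d(A^{(c)}(s))\,ds$. By \eqref{poisson}, the sum of the $\xi_d$ up to time $t$, minus $cS_d^{(c)}(t)$, is a martingale $M_d(t)$. There are at most $k^*P$ completions in all, so its quadratic variation is at most $(1+2F)^2k^*P$. Doob's inequality gives
\[
\bE\sup_{t\ge0}|M_d(t)|\le2(1+2F)\sqrt{k^*P}.
\]
The terms in $f_{A,d}$ telescope while $A$ is constant, and there are at most $2K$ such periods with $A$ non-empty. They therefore contribute at most $4KF$. Writing $\ell_d(t)$ for the number of laps of $d$ by time $t$, we obtain
\begin{equation}\label{eta}
\eta:=\max_d\sup_{t\ge0}\Big|\frac{\ell_d(t)}c-S_d^{(c)}(t)\Big|,\qquad \bE\eta\le\frac{C\sqrt P}{c}.
\end{equation}

\noindent\textbf{Comparing departure times:}
Put $\eta'=\eta+\varepsilon_T^{(c)}$ and $S_d(t)=\int_0^t\lambda_d(A(s))\,ds$. For $t\ge a_d$,
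\begin{equation}\label{residual}
R_d(t)=x_d-S_d(t),\qquad\big|R_d^{(c)}(t)-x_d+S_d^{(c)}(t)\big|\le\eta'.
\end{equation}
Both residual sizes end at zero, so the final values of $S_d$ and $S_d^{(c)}$ differ by at most $\eta'$.

Let $\lambda_*>0$ and $\lambda^*$ be the least and greatest values of \eqref{lambda} for $|n|\le K$. Number the documents so that $t_d=\min(D_d,D_d^{(c)})$ is non-decreasing in $d$. Put $U_0=0$ and $U_d=\sum_{d'\le d}|D_{d'}^{(c)}-D_{d'}|$.

Before $t_d$, the sets $A^{(c)}$ and $A$ can differ only between the two departure times of some $d'<d$. Hence $|S_d^{(c)}(t_d)-S_d(t_d)|\le\lambda^*U_{d-1}$. After $t_d$, one of $S_d$ and $S_d^{(c)}$ is constant, while the other grows by at least $\lambda_*|D_d^{(c)}-D_d|$. Therefore
\[
\lambda_*(U_d-U_{d-1})\le\eta'+\lambda^*U_{d-1},
\]
and $U_K\le C\eta'$ by induction. This argument does not require departures to be distinct, or to occur in the same order in the two networks.

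By \eqref{residual}, $\sup_t|R_d^{(c)}(t)-R_d(t)|\le\eta'+\lambda^*U_K$. So $\mE^{(c)}[0,T]\le K(\eta'+\lambda^*U_K)+U_K$, and \eqref{eta} gives \eqref{rate}. Under Assumption \ref{scaling} the right side of \eqref{rate} tends to zero almost surely. This proves (a).

\medskip\noindent\textbf{Skorohod convergence:}
Fix an input for which the events of the limit are separated as in (b). If $\mE:=\mE^{(c)}[0,T+1]$ is small enough, the two networks have the same events in $(0,T]$, in the same order and at times within $\mE$ of each other.

Let $\psi$ be the piecewise linear increasing bijection of $[0,T]$ that takes the prelimit event times to those of the limit. Then $|\psi(t)-t|\le\mE$ and $A^{(c)}(t)=A(\psi(t))$. As $\psi$ fixes the arrival times and $R_d$ is $\lambda^*$-Lipschitz from $a_d$ onwards,
\[
|R_d^{(c)}(t)-R_d(\psi(t))|\le(1+\lambda^*)\mE .
\]
Sorting two vectors does not increase their distance in the maximum norm. So by (a), the Skorohod distance between $Y^{(c)}/c$ and $Y^{(\infty)}$ tends to zero in probability. This proves (b).

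\medskip\noindent\textbf{The converse:}
Choose $A=\{1,\dots,K\}$, a state $q$ and a packet $b$ whose throughput from $q$ is $\lambda'\ne\lambda_b(A)$. Let the initial sizes $x_d$ be independent and uniform on $[3d,3d+1]$. Start the $c$-th network in the arrangement $q$, with sizes $\lceil cx_d\rceil$. For independent non-atomic initial sizes and non-atomic document sizes, the spinning network almost surely has no simultaneous events and no event at a given time \cite[Lemma 6.2]{Wa12}. So the hypotheses of (b) hold.

Choose $T$ so that all throughputs from $q$, and all $\lambda_d(A)$, are less than $1/T$. Consider the entry of the flow level state that has the route and initial rank of $b$. Let $\mathcal F$ be the set of paths with constant counts on $[0,T]$ along which the decrease of this entry differs from $\lambda_b(A)T$ by at least $|\lambda'-\lambda_b(A)|T/2$. This set is closed in the Skorohod topology, and $\bP(Y^{(\infty)}\in\mathcal F)=0$.

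With probability $e^{-\nu T}$ there are no arrivals by time $T$. On this event, the ergodic theorem for the closed network shows that, with probability tending to one, no document departs or changes rank. It also shows that the decrease of the entry converges to $\lambda'T$. Hence $\liminf_c\bP(Y^{(c)}/c\in\mathcal F)\ge e^{-\nu T}$, and the Portmanteau Theorem rules out weak convergence.
\end{proof}

\begin{remark}
The order $c^{-1/2}$ is optimal in every network. Start with one new route $i$ document, of size $1$ in the limit and $c$ in the prelimit. Condition on there being no arrivals before some $T>D_1$. In the absence of other documents, $D_1^{(c)}$ is a sum of $c$ independent lap times, each with mean $D_1/c$ and variance $s^2/c^2$, where $s^2=\sum_k\phi_{j^i_k}(1)^{-2}$. So $\sqrt c\,(D_1^{(c)}-D_1)$ is asymptotically normal with variance $s^2>0$, and $\sqrt c\,\mE^{(c)}[0,T]$ does not tend to zero in probability.
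\end{remark}

\begin{remark}
Simultaneous events are excluded in (b) only because of the topology. Two initial documents of equal size on one route depart together in the limit. Counting processes with unit jumps cannot approximate this jump in the Skorohod topology, but (a) still applies.
\end{remark}

\section{Uniformity in time and insensitivity}\label{long}
For a stable network, the two coupled models are frequently empty together. This prevents the error from growing with time.

\begin{theorem}\label{uniform}
Suppose the network is equitable and both models start empty. Let the sizes of route $i$ documents be independent copies of a pair $(X_i^{(c)},X_i^{(\infty)})$, where
\[
\epsilon_c:=\max_i\bE\big|X_i^{(c)}/c-X_i^{(\infty)}\big|\to0 .
\]
Suppose that $\nu_i\bE X_i^{(c)}/c\le\bar\rho_i$ for all $i$ and all large $c$, with $B(\bar\rho)<\infty$. Then for all $T,\alpha>0$ there is an $M$ such that
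\begin{equation}\label{unifrate}
\limsup_{c\to\infty}\ \sup_{t\ge0}\ \bP\Big(\mE^{(c)}[t,t+T]>M\big(c^{-1/2}+\epsilon_c\big)\Big)\le\alpha .
\end{equation}
Moreover, $\sup_{t\ge0}\bP\big(N^{(c)}(t)\ne N^{(\infty)}(t)\big)\to0$.
\end{theorem}

\begin{proof}
For fixed $T'$, the variable $K_{T'}$ is Poisson, $\bE\varepsilon^{(c)}_{T'}\le\nu T'\epsilon_c$ and, for large $c$, $\bE V^{(c)}_{T'}\le T'\sum_i\bar\rho_i$. So by \eqref{rate},
\begin{equation}\label{tight}
\mE^{(c)}[0,T']\big/\big(c^{-1/2}+\epsilon_c\big)\quad\text{is tight as }c\to\infty.
\end{equation}

Fix $\beta>0$. Call a state \emph{small} if it has at most $K$ documents, each of scaled residual size at most $L$, where $K,L\in\bN$. Let $\Pi^{(c)}$ be the stationary law of the $c$-th network. Stationarity and the empty start give $\Pi^{(c)}(\text{empty})\,\bP(Q^{(c)}(t)\in\cdot)\le\Pi^{(c)}(\cdot)$. By Proposition \ref{product}, the probability that the $c$-th network is not small at time $t$ is therefore at most
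\[
\sum_{|n|>K}B_n\bar\rho^{\,n}+KB(\bar\rho)\max_i\frac{\bE(X_i^{(c)}-cL)^+}{\bE X_i^{(c)}} .
\]
The last ratio converges to $\bE(X_i^{(\infty)}-L)^+/\bE X_i^{(\infty)}$. Choose $K$ and then $L$ so that the bound is at most $\beta$ for all large $c$. Failing to be small is an open condition on the residual sizes. By \eqref{tight}, the same bound $\beta$ therefore holds for the spinning network at every $t$.

Suppose both networks are small and no arrivals occur. The spinning network empties within time $L/\lambda_*$. The $c$-th network needs at most $k^*KLc$ completions, and while it is non-empty these occur at rate at least $c\min_{j,\,1\le m\le K}\phi_j(m)$. By Markov's inequality, there is an $H$ independent of $c$ such that both are empty after time $H$ with probability at least $1/2$. Allowing for arrivals, the probability is at least $p=e^{-\nu H}/2$.

Choose $u\in\bN$ with $(1-p)^u\le\beta$. For $t\ge2uH$, consider the times $s_r=t-(2u-r)H$ with $0\le r\le2u$. The mean number of $r<2u$ at which some network is not small is at most $4u\beta$. So with probability at least $1-4\beta$, both are small at $u$ or more of these times. The successive such times are stopping times. Each is followed, with conditional probability at least $p$, by both networks being empty at the next $s_r$. Hence, with probability at least $1-5\beta$, both are empty at some $s_r$. If $t<2uH$, use time $0$ instead.

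At the first such time, the coupled pair restarts as a copy of itself. Thus for all large $c$, all $t$ and all $y>0$,
\[
\bP\big(\mE^{(c)}[t,t+T]>y\big)\le5\beta+\bP\big(\mE^{(c)}[0,2uH+T]>y\big).
\]
Together with \eqref{tight}, this proves \eqref{unifrate}.

By the same argument, the last assertion need only be proved for $t$ in a bounded interval $[0,T']$. Let $0<y<1$. If the counts differ at $t$ and $\mE^{(c)}[0,T'+1]<y$, then some document with $a_d\le T'$ has $|D_d-t|\le y$. Number the documents in order of arrival. Each $D_d$ is the first arrival time plus an independent random variable, so it has a density bounded by $\nu$. For every $K_0$, therefore,
\[
\sup_{t\le T'}\bP\big(N^{(c)}(t)\ne N^{(\infty)}(t)\big)\le\bP\big(\mE^{(c)}[0,T'+1]\ge y\big)+\bP(K_{T'}>K_0)+2\nu yK_0 .
\]
Let $c\to\infty$, then $y\to0$, and then $K_0\to\infty$.
\end{proof}

It follows that the limits in speed and in time may be taken in either order, or together.

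\begin{corollary}
Under the hypotheses of Theorem \ref{uniform}, put $\rho_i=\nu_i\bE X_i^{(\infty)}$. For every $n$,
\[
\lim_{c,t\to\infty}\bP\big(N^{(c)}(t)=n\big)=\lim_{t\to\infty}\bP\big(N^{(\infty)}(t)=n\big)=\frac{B_n\rho^n}{B(\rho)} .
\]
\end{corollary}
\begin{proof}
For fixed large $c$, $\bP(N^{(c)}(t)=n)\to\Pi^{(c)}(N=n)$ as $t\to\infty$. By Proposition \ref{product} and dominated convergence, this limit tends to $B_n\rho^n/B(\rho)$ as $c\to\infty$. Now apply the last assertion of Theorem \ref{uniform}.
\end{proof}

The corollary applies to all positive size distributions with $B(\rho)<\infty$, including those with atoms. Indeed, for large $c$ take $X_i^{(c)}=\lceil(c-1/\bE X_i^{(\infty)})X_i^{(\infty)}\rceil$. Then $\bE X_i^{(c)}\le c\,\bE X_i^{(\infty)}$ and $\epsilon_c\le2/c$, so the error in \eqref{unifrate} has order $c^{-1/2}$. The insensitivity of the spinning network at this level of generality is already contained in \cite{Za07}. What Theorem \ref{uniform} adds is that the packet model follows it uniformly over all times.

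\end{document}
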